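# Pricing Without Seeing the State: Minimax Regret in Hidden Purchase-Driven Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many markets a sale changes conditions that the firm cannot measure, such as goodwill or saturation. We study contextual dynamic pricing when purchases drive a finite Markov state that is never observed. The seller knows neither the transition law nor the demand curve of any state, sees one purchase bit per period, and competes with the best history-dependent policy for the true model. Under a coverage condition, and with no observability or identifiability condition, we show that hidden dynamics leave the minimax exponent of nonparametric pricing unchanged. For demand of Sobolev smoothness $\beta\ge3/2$ and any fixed number of states, the minimax regret is $T^{(2\beta+1)/(4\beta)+o(1)}$. This is the rate for a single demand curve with no restriction on the shape of revenue. The proof shows that Bayesian purchase probabilities, as functions of arbitrarily long sales histories, have the same approximation exponent as one demand curve. Two lower bounds identify what is lost when the state is hidden. Unimodal revenue in every state no longer improves the exponent, and without smoothness three hidden states force linear regret.

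## 1 Introduction

A sale can change the market that later customers enter. It may add to a backlog, generate word of mouth, or use up local interest in a product. Zou, Li and Zheng (2026) model this feedback by a shared state that moves according to whether each customer buys. They show that, when the seller observes the state, learning its dynamics does not raise the regret exponent of static semiparametric pricing. Their policy needs the state label throughout. It calibrates valuations state by state, and it values a purchase by comparing the states seen after sales and after refusals.

Many states of this kind carry no label. Goodwill and saturation are not recorded, and empirical pricing models treat the customer relationship as a hidden Markov state (Zhang, Netzer and Ansari, 2014). A price then earns revenue, moves the state, and supplies evidence about the state. A good pricing rule must respond to the history of earlier prices and purchases.

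There are two obstacles to learning such a rule. First, purchase bits need not identify the model. The usual rank condition on observations cannot hold with two outcomes and three or more states, and its multistep versions degenerate when states are nearly alike. Second, one cannot simply treat the recent history as the state. Accurate prediction requires about $\log T$ past periods, so the purchase probability is an unknown function of about $\log T$ continuous prices.

In this paper, we show that neither obstacle changes the minimax exponent for Sobolev demand. The table compares rates for one state and for a fixed number $K\ge3$ of hidden states, ignoring factors $T^{o(1)}$. The last two one-state entries are due to Kleinberg and Leighton (2003).

| Demand in each state | One state | Hidden states |
|---|---|---|
| Sobolev smoothness $\beta\ge3/2$ | $T^{(2\beta+1)/(4\beta)}$ | $T^{(2\beta+1)/(4\beta)}$ |
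| The same, with a quadratic revenue peak | $T^{1/2}$ | $T^{(2\beta+1)/(4\beta)}$ |
| Arbitrary nonincreasing | $T^{2/3}$ | $T$ |

### 1.1 Main contributions

The paper makes three contributions. First, we prove a representation theorem (Theorem 1). Suppose demand is linear in a known infinite feature sequence whose tail after $n$ coordinates has norm $O(n^{-\nu})$. Then, for every $\nu'<\nu$, the purchase probability given the entire history is exactly linear in a known feature sequence with tail $O(n^{-\nu'})$. The constant does not depend on the length of the history or on how distinguishable the states are.

Second, we construct a policy, Design and Replay in Pricing (DRIP), with regret $O(T^{(\nu+1)/(2\nu+1)+\varepsilon})$ for every $\varepsilon>0$ (Theorem 2). The demand curves, both transition matrices and the covariate distribution are unknown. To our knowledge, this is the first optimal regret exponent for nonparametric pricing with a hidden controlled state.

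Third, we prove two lower bounds. The exponent is optimal even with two states, a common standardized noise distribution, and a quadratic revenue peak in each state (Theorem 3). Without a smoothness bound, regret is linear (Theorem 4), although static pricing remains learnable.

The results are statistical. We make no claim of computational efficiency, and our constants grow very quickly with the number of states.

### 1.2 Related literature

**Pricing with evolving states.** Our model is that of Zou, Li and Zheng (2026) with the state concealed. Chen, Hong and Liu (2026) learn prices from a fixed menu as a function of an observed queue length. Aviv and Pazgal (2005) optimize prices in a known hidden Markov model of demand.

**Pricing with unknown smooth demand.** Without a restriction on revenue shape, the exponent for $\beta$-Hölder demand is $(\beta+1)/(2\beta+1)$ (Wang, Chen and Simchi-Levi, 2021). Gong et al. (2026) treat multimodal revenue with covariates. Under strong unimodality, Fan et al. (2026) obtain the exponent $(2\beta-1)/(4\beta-3)$, which Zou, Li and Zheng retain with observed states. Theorem 3 uses the bump constructions standard in this literature. Theorem 4 adapts the needle argument of Cesa-Bianchi et al. (2021) for bilateral trade.

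**Learning under partial observation.** For finitely many actions and positive transition matrices, Xiong et al. (2022) obtain $\widetilde O(T^{2/3})$ regret under rank conditions. Russo, Metelli and Restelli (2025) obtain $\widetilde O(\sqrt T)$ with a known full-rank observation model. Liu et al. (2022) treat episodic problems under one-step and multistep revealing conditions. We use no such condition and allow a continuum of actions with nonparametric effects. Hu and Simchi-Levi (2026) determine Sobolev exponents for episodic problems with observed states.

**Sources of the techniques.** Han and Marcus (2006) derive analyticity in hidden Markov models from contraction of the filter. Cohen and DeVore (2016) show that general holomorphic maps preserve approximation exponents up to a loss of one. Theorem 1 avoids that loss by running the contraction in an algebra of power series. The design stage follows Zanette et al. (2021) and Zhang, Ji and Zhou (2021), and uses the latter's clipped updates and matrix inequality. The estimator is a form of the decorrelation of Deshpande et al. (2018). The planner adapts Lee, Bravo and Cominetti (2025), and the bounds on relative values use an argument in the style of Platzman (1980).

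### 1.3 Organization and notation

Section 2 gives the model and Section 3 the policy. Section 4 states the regret guarantee and the matching lower bound. Section 5 treats other valuation models, and Section 6 concludes. Settings and proofs are in the appendices.

We write $[K]=\{1,\dots,K\}$, $\mathbf 1$ for the all-ones column vector, and $\operatorname{sp}(h)=\max h-\min h$. Distributions on $[K]$ are row vectors. Unmarked vector norms are Euclidean, and $\|z\|_A^2=z^\top Az$. Constants $c,C$ do not depend on $T$, and $\widetilde O$ also hides powers of $\log T$.

## 2 Model, information, and benchmark

### 2.1 Customers and hidden dynamics

In period $t$ the system is in state $S_t\in[K]$. A customer arrives with covariates $X_t$, drawn independently from an unknown distribution $P_X$ on a known compact set $\mathcal X\subseteq[0,1]^d$. The seller posts a price $p_t$ from a compact set $\mathcal P\subseteq[0,1]$. We call $a_t=(X_t,p_t)$ the *offer*. Given the past, the purchase indicator and the next state satisfy
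$$
Y_t\sim\operatorname{Bernoulli}\big(D_{S_t}(a_t)\big),\qquad S_{t+1}\sim P_{Y_t}(\cdot\mid S_t).
$$
The demand functions $D_s$ and the kernels $P_0,P_1$ are unknown. The seller observes $X_t$ and $Y_t$, and never observes $S_t$.

### 2.2 Dynamic oracle and regret

A policy chooses $p_t$, possibly at random, from $X_t$ and the earlier offers and outcomes. Define
$$
\mathcal V_T^*(s)=\sup_\pi\mathbb E_s^\pi\sum_{t=1}^Tp_tY_t,\qquad
\operatorname{Reg}_T(\pi)=\max_{s\in[K]}\Big\{\mathcal V_T^*(s)-\mathbb E_s^\pi\sum_{t=1}^Tp_tY_t\Big\}.
$$
The oracle knows the model and the initial state, has unlimited memory, and generates its own state path. It does not see later states. An oracle that saw them could lead by order $T$ even against a seller who knew the model.

### 2.3 Coverage and demand regularity

Collect the joint probabilities of outcome and next state in the matrices
$$
M_1(a)_{ss'}=D_s(a)P_1(s'\mid s),\qquad M_0(a)_{ss'}=\{1-D_s(a)\}P_0(s'\mid s).
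$$

**Assumption 1 (Coverage).** There is $\kappa>0$ such that, for every offer $a$, all entries of $M_0(a)$ and $M_1(a)$ are at least $\kappa$.

This holds if demand stays away from zero and one on $\mathcal P$ and the state is refreshed uniformly with a fixed positive probability. It is stronger than the coverage condition of Zou, Li and Zheng, which concerns mixtures of $P_0,P_1$ and a restricted range of prices. It does not require states to differ in any way. Note that it implies $2K\kappa\le1$.

**Definition 1 (Order of a feature map).** A map $\varphi$ from a set into $\ell^2$ has *order* $\nu>0$ if, for some $C$, we have $\sum_{k\ge n}\varphi_k(a)^2\le Cn^{-2\nu}$ for all $a$ and all $n\ge1$.

**Assumption 2 (Demand class).** There is a known Hölder-continuous map $\varphi:\mathcal X\times\mathcal P\to\ell^2$ of order $\nu$, with $\varphi_1\equiv1$, such that $D_s=\langle\theta_s,\varphi\rangle$ and $\|\theta_s\|\le1$ for every $s$.

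The main example is a ball in the Sobolev space $H^\beta$ of functions of price, where $\beta>1/2$. Its members have periodic extensions whose trigonometric coefficients satisfy $\sum_kk^{2\beta}c_k^2\le C$. Multiply the $k$th basis function by $\sqrt C\,k^{-\beta}$ and prepend the constant one. The resulting map is Hölder continuous and has order $\nu=\beta-1/2$.

## 3 The DRIP pricing policy

DRIP estimates the probability of a purchase given the observed history. It does not need to recover the states or their parameters.

### 3.1 A linear representation of purchase probabilities

A *history* $w=(a_1,y_1,\dots,a_k,y_k,a)$ consists of $k\ge0$ completed periods and a current offer. A *predictor* is a function
$$
q(w)=\frac{\varpi M_{y_1}(a_1)\cdots M_{y_k}(a_k)M_1(a)\mathbf 1}{\varpi M_{y_1}(a_1)\cdots M_{y_k}(a_k)\mathbf 1}, \tag{3.1}
$$
where the model satisfies Assumptions 1 and 2 and $\varpi$ is a distribution with entries at least $\kappa$. By Bayes' rule, $q(w)$ is the purchase probability when the history starts from $\varpi$.

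**Theorem 1 (Filtering preserves the order).** *For every $0<\nu'<\nu$ there is a map $\Phi$ of order $\nu'$ on the set of all histories, depending only on $(\varphi,K,\kappa,\nu')$, such that every predictor has the form $q=\langle\Theta,\Phi\rangle$ with $\|\Theta\|\le1$.*

Fix such a map. For any $T$ histories and any $n$, Hadamard's inequality gives
$$
\log\det\Big(I+\sum_{t\le T}\Phi(w_t)\Phi(w_t)^\top\Big)\le n\log(1+CT)+CTn^{-2\nu'}.
$$
Choosing $n=\lceil T^{1/(2\nu'+1)}\rceil$ bounds the left side by
$$
\gamma:=CT^{1/(2\nu'+1)}\log T. \tag{3.2}
$$
The usual confidence-ellipsoid analysis would give regret of order $\gamma\sqrt T$. The optimal exponent requires $\sqrt{\gamma T}$, which the remaining construction achieves.

### 3.2 Episodes and windows

An *episode* starts with $\ell=O(\log T)$ periods at a fixed price $p_0$, whose observations are discarded. It continues with $m=\lceil\sqrt{T/\gamma}\rceil$ recorded periods, in which prices lie on a fine grid. From now on, $q$ is the predictor of the true model, with $\varpi$ the stationary distribution under the price $p_0$.

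The *window* $w_t$ consists of the current offer and the last $\ell$ recorded periods of the episode, or all of them if there are fewer. Covariates in a window are rounded to a grid. The set $\mathcal W$ of windows is finite. By projection, we may take $\Theta$ and all $\Phi(w)$, $w\in\mathcal W$, to lie in a space of dimension at most $|\mathcal W|$.

Appendix A fixes polylogarithmic quantities $H$ and $L$. We put $\Lambda=100H^2Lm$.

### 3.3 Design and replay

A phase starts with a predictor $\hat q$ and a target loss $\Delta$ per episode. Let $n=\lceil9\Lambda\gamma/\Delta\rceil$.

**Design stage.** Run $n$ episodes. Episode $e$ has a matrix $\Sigma_e$, starting from $\Sigma_1=I$, which defines a bonus and a weight:
$$
f_e(w)=\min\{1,\Lambda\|\Phi(w)\|^2_{\Sigma_e^{-1}}\},\qquad
\omega_e(w)=1/\max\{1,\Lambda\|\Phi(w)\|^2_{\Sigma_e^{-1}}\}.
$$
The episode uses a policy $\pi_e$ planned under $\hat q$ for the reward $p_tY_t+f_e(w_t)$. It produces
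$$
G_e=\sum_{t=1}^m\omega_e(w_t)\Phi(w_t)\Phi(w_t)^\top. \tag{3.3}
$$
Keep the matrix and the policy fixed until an episode ends with at least $\Lambda$ bonus collected since they were last set. Then set $\Sigma_{e+1}=I+\sum_{j\le e}G_j$ and plan again. At the end of the stage, put $\Sigma=I+\sum_{e\le n}G_e$.

**Replay stage.** The *replay policy* draws $e$ uniformly from $[n]$ and runs $\pi_e$. Use it for $6nL$ episodes. In episode $i$, let $e_i$ be the drawn index, and let $G_i'$ be (3.3) computed from the new windows $w_{i,t}$ with the weights $\omega_{e_i}$. Set
$$
A_i=\Sigma^{-1/2}(G_i'+I/n)\Sigma^{-1/2}.
$$
For each target $w\in\mathcal W$, define $z_0=\Sigma^{-1/2}\Phi(w)$, $z_i=(I-A_i)z_{i-1}$, and
$$
\tilde q(w)=\sum_{i,t}c_{i,t}Y_{i,t},\qquad
c_{i,t}=\omega_{e_i}(w_{i,t})\big\langle z_{i-1},\Sigma^{-1/2}\Phi(w_{i,t})\big\rangle. \tag{3.4}
$$
The *replay interval* for $w$ is $\tilde q(w)\pm5\sqrt L\,\|\Phi(w)\|_{\Sigma^{-1}}$.

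Each purchase enters later windows, so its least-squares weight would depend on its own noise. In (3.4), every coefficient is known before the outcome it multiplies. This is why the interval needs no factor $\sqrt\gamma$.

### 3.4 The complete policy

The planner (Lemma 5) needs fresh covariates. Before each call, the policy collects them by running extra episodes under a *standby policy*.

**Algorithm 1 (DRIP).**

1. Run the randomized pilot of Appendix A, which assigns coarse intervals to most windows.
2. Choose any predictor $\hat q$ and any standby policy. Set $\Delta=2Hm$.
3. While $\Delta\ge2HL$:
   - Run the design stage and the replay stage.
   - Replace $\hat q$ by a predictor lying in all pilot intervals and all replay intervals of this phase, if one exists.
   - Make the replay policy the standby policy, and halve $\Delta$.
4. Plan under $\hat q$ with zero bonus, and use that policy in all remaining episodes.

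The algorithm stops when period $T$ is reached.

## 4 Regret guarantees and a Sobolev benchmark

### 4.1 Overall regret guarantee

**Theorem 2 (Regret of DRIP).** *Let Assumptions 1 and 2 hold and let $\varepsilon>0$. With $\nu'$ sufficiently close to $\nu$, DRIP satisfies*
$$
\operatorname{Reg}_T\le C\,T^{\frac{\nu+1}{2\nu+1}+\varepsilon},
$$
*where $C$ depends only on $(\varphi,K,\kappa,\varepsilon)$.*

**Remark 1 (Unknown number of states).** The exponent is attainable without knowing $K$ or $\kappa$. Let $C_j$ be the constant for $K=j$, $\kappa=j^{-2}$ and $\varepsilon=1/j$. Run DRIP with the largest $j\le T$ such that $C_j\le T^{1/j}$. This index tends to infinity with $T$. By splitting states into identical copies, each fixed model belongs to the $j$th class for all large $j$.

### 4.2 The proof argument

In the *window model*, episodes start afresh and $Y_t$ is Bernoulli with mean $q(w_t)$ given the past. For an episode policy $\pi$ in this model, define
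$$
J(\pi)=\mathbb E^\pi\sum_{t=1}^mp_tY_t,\qquad
\operatorname{gap}(\pi)=\max_{\pi'}J(\pi')-J(\pi),\qquad
\operatorname{err}(\pi)=H\,\mathbb E^\pi\sum_{t=1}^m|\hat q-q|(w_t).
$$

**Proposition 1 (Finite-horizon comparison).** *Let $T_0$ be the length of the pilot. Then*
$$
\operatorname{Reg}_T\le T_0+C(m+\ell T/m)+\mathbb E\sum\operatorname{gap}(\pi),
$$
*where the sum is over the policies of all complete episodes after the pilot, and the expectation is taken in the window model.*

The analysis maintains the invariant
$$
\operatorname{err}(\pi)\le\tfrac12\{\operatorname{gap}(\pi)+\Delta\}\quad\text{for every }\pi. \tag{4.1}
$$
Thus predictions must be accurate under good policies and may be rough under poor ones. The invariant holds trivially for $\Delta=2Hm$.

**Proposition 2 (One phase).** *Suppose a phase starts with (4.1) and a standby policy of gap at most $12\Delta$. Outside the failure events in Appendix C, the gaps of its episodes sum to $\widetilde O(m\gamma)$. If the phase is completed, its replay policy has gap at most $6\Delta$, and the new predictor satisfies (4.1) with $\Delta/2$ in place of $\Delta$.*

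There are $O(\log T)$ phases, so the two propositions lead to regret $\widetilde O(m\gamma+T/m)=\widetilde O(\sqrt{\gamma T})$.

### 4.3 Sobolev demand

Say that a revenue curve $R(p)=pD(p)$ has a *quadratic peak* if, for an interior price $p^*$ and fixed constants $c_1,c_2>0$,
$$
c_1(p-p^*)^2\le R(p^*)-R(p)\le c_2(p-p^*)^2\quad\text{for all }p\in\mathcal P.
$$

**Theorem 3 (Matching lower bound).** *Let $\beta\ge3/2$ and $\mathcal P=[1/2,1]$, with no covariates. There is a family of two-state models with the following properties, all with constants independent of $T$:*

- *Assumption 1 holds, and the demand curves are decreasing and lie in a fixed $H^\beta$ ball.*
- *Valuations have the form $\mu_s+\sigma_s\xi$, with a standardized noise $\xi$ common to both states.*
- *The revenue curve of each state has a quadratic peak.*

*For all large $T$, every policy has regret at least $cT^{(2\beta+1)/(4\beta)}$ on some member. For $\beta$-Hölder balls with $\beta\ge1$, the same holds with the bound $cT^{(\beta+1)/(2\beta+1)}$.*

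The proof also applies to the one-state model that averages the two demand curves. It extends to more states by splitting them. Theorem 2 with $\nu=\beta-1/2$ therefore gives the following result.

**Corollary 1 (Minimax exponent).** *Fix $K\ge1$ and $\beta\ge3/2$. Let $\mathfrak M$ consist of the $K$-state models on $[1/2,1]$ that satisfy Assumption 1 and have nonincreasing demand curves in an $H^\beta$ ball. If $\kappa$ is small enough and the radius is large enough, then*
$$
\inf_\pi\sup_{\mathfrak M}\operatorname{Reg}_T(\pi)=T^{(2\beta+1)/(4\beta)+o(1)}.
$$

## 5 Location–scale and unrestricted valuation models

### 5.1 Covariates and location–scale valuations

Suppose $D_s(x,p)=\sum_{i\le I}\psi_i(x)g_{s,i}(p)$, with known Lipschitz functions $\psi_i$ and unknown curves $g_{s,i}$ in an $H^\beta$ ball. Interleaving $I$ feature maps does not change their order. The upper bound of Corollary 1 therefore holds in every covariate dimension.

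Zou, Li and Zheng take $D_s(x,p)=g(\{p-m_*(x,s)\}/\sigma_s)$ with unknown $g$, $m_*$ and $\sigma_s$. Assume that $g$ is $\beta$-Hölder with $\beta\ge2$, that the scales are bounded below, and that Assumption 1 holds. A $\beta$-Hölder ball is bounded in $H^{\beta'}$ for every $\beta'<\beta$. Theorem 2 then has two consequences.

- If $\mathcal X$ is finite, regret is $O(T^{(2\beta+1)/(4\beta)+\varepsilon})$ for arbitrary means. The lower exponent in Theorem 3 is smaller by $1/\{4\beta(2\beta+1)\}\le1/40$. We do not close this gap for Hölder balls.
- If $m_*$ is affine on $[0,1]^d$ with bounded coefficients and $\beta>(d+1)/2$, trigonometric features in $d+1$ variables have order $\beta'/(d+1)-1/2$. Regret is $O(T^{1/2+(d+1)/(4\beta)+\varepsilon})$. We do not claim that this dependence on $d$ is optimal.

### 5.2 Unrestricted valuations

Static pricing needs no smoothness, because rounding a price down loses little. With a hidden state, rounding can destroy a price's ability to separate two states.

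**Theorem 4 (Linear regret without smoothness).** *Let $K=3$, $\kappa=10^{-4}$ and $\mathcal P=[1/20,1]$, with no covariates. For every $T$ and every policy, some model with nonincreasing demand curves satisfies Assumption 1 and has $\operatorname{Reg}_T\ge T/110-2$.*

## 6 Conclusion

For Sobolev demand and any fixed number of states, a hidden purchase-driven state can be handled at the exponent of static pricing with unrestricted revenue shape. The seller does not have to identify the system. What the seller loses is the benefit of unimodal revenue and the ability to learn without smoothness. The exact exponent for Hölder balls, demand that reaches zero or one, and efficient computation remain open.

## Appendix A. Operational settings

### A.1 Forgetting

Let $N_1,N_2,\dots$ be $K\times K$ matrices with entries at least $\kappa$ and row sums at most one. Let $b_0$ be a distribution with entries at least $\kappa$, and define
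$$
b_i=\frac{b_{i-1}N_i}{b_{i-1}N_i\mathbf 1},\qquad
B_i(s',s)=\frac{b_{i-1}(s)N_i(s,s')}{(b_{i-1}N_i)(s')}. \tag{A.1}
$$
Each $b_i$ has entries at least $\kappa$. Each $B_i$ is stochastic with entries at least $\kappa^2$. For a vector $\xi$ with entries in any normed space, put $\operatorname{osc}(\xi)=\max_{s,s'}\|\xi(s)-\xi(s')\|$. Any two rows of $B_i$ share mass at least $\kappa^2$, so
$$
\operatorname{osc}(B_i\xi)\le(1-\kappa^2)\operatorname{osc}(\xi). \tag{A.2}
$$

For $0<\eta\le1/2$, let $\ell_\eta=\lceil C_0\log(1/\eta)\rceil$. Truncate two histories by deleting all but their last $\ell_\eta$ completed periods. Call them *$\eta$-close* if the truncations have equal lengths, equal outcomes, and corresponding offers within sup-distance $\eta^{C_0}$.

**Lemma 1.** *For a large enough constant $C_0$, every predictor differs by at most $\eta$ on $\eta$-close histories.*

*Proof.* First keep the matrices fixed and compare initial distributions $b_0,b_0'$ with entries at least $\kappa$. The ratios
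$$
\varrho_i(s)=(b_0'N_1\cdots N_i)(s)/(b_0N_1\cdots N_i)(s)
$$
satisfy $\varrho_i=B_i\varrho_{i-1}$. They stay in $[\kappa,1/\kappa]$ and have oscillation at most $(1-\kappa^2)^i/\kappa$. The ratio of the two predictions is a ratio of weighted averages of $\varrho_i$, so it is within $(1-\kappa^2)^i/\kappa^2$ of one. This bounds the effect of truncation.

Next, replacing $a$ by $a'$ multiplies each matrix entry by a factor within $\|\varphi(a)-\varphi(a')\|/\kappa$ of one. After truncation, the numerator and denominator of (3.1) are positive sums of products of at most $\ell_\eta+1$ entries. Hölder continuity of $\varphi$ completes the proof. ∎

### A.2 Parameters

Take $\ell=\ell_{T^{-3}}$, with $C_0\ge1$ large enough that $(1-\kappa^2)^\ell\le T^{-3}$. The grids are $T^{-3C_0}$-nets of $\mathcal X$ and $\mathcal P$ of polynomial size. Set
$$
L=\lceil10\log(T|\mathcal W|)\rceil,\quad H_0=\ell+3/\kappa+1,\quad H=4H_0+1,\quad \eta=\frac1{128H},\quad \ell_0=\ell_\eta.
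$$
Then $L=O(\log^2T)$, $H=O(\log T)$ and $\ell_0=O(\log\log T)$. We assume $T$ is large enough that
$$
\gamma\ge2,\qquad 16(\ell_0+9)\le L\le m\le T,\qquad \ell_0\le\ell,\qquad 1+T\sup_w\|\Phi(w)\|^2\le T^2.
$$
Smaller horizons are absorbed in the constant of Theorem 2.

### A.3 The pilot

Partition the covariate and price grids into $n_x$ and $n_p$ cells of diameter at most $\eta^{C_0}$, with $n_xn_p$ polynomial in $1/\eta$. A window with at least $\ell_0$ completed periods has a *type*, which records the cells of its last $\ell_0+1$ offers and its last $\ell_0$ outcomes. The number of types is at most
$$
\Xi=(2n_xn_p/\kappa)^{\ell_0+1}=\exp\{O((\log\log T)^2)\}.
$$

The pilot runs $\lceil8m\Xi^2L/\eta^2\rceil$ short episodes, each with $\ell_0+1$ recorded periods. Every recorded price is a representative of an independent, uniformly drawn cell. Consider a type that occurs at least $L/\eta^2$ times in the final period of these episodes. All its windows receive the *pilot interval* of radius $2\eta$ about the mean of the corresponding final outcomes. We call these windows *resolved*. Since $\Xi=T^{o(1)}$, the pilot has length $T_0=O(m\gamma)$.

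## Appendix B. Proof of the representation theorem

**Lemma 2 (A power series bound independent of length).** *Let $N_1,\dots,N_k$ be as in Section A.1, let $b_0$ be uniform, and put $r=\kappa^5/32$. For matrices $Z_i$ with entries in $[-r,r]$,*
$$
\frac{b_0(N_1+Z_1)\cdots(N_k+Z_k)\mathbf 1}{b_0(N_1+Z_1)\cdots(N_{k-1}+Z_{k-1})\mathbf 1}=\sum_\alpha c_\alpha Z^\alpha,\qquad \sum_\alpha|c_\alpha|r^{|\alpha|}\le2,
$$
*where $Z^\alpha$ ranges over monomials in the entries of $Z_1,\dots,Z_k$.*

*Proof.* Work in the Banach algebra of power series with norm $\sum_\alpha|c_\alpha|r^{|\alpha|}$. Put $\delta=\kappa^2/4$. We show by induction that $b_0(N_1+Z_1)\cdots(N_i+Z_i)$ is proportional to the vector with entries $b_i(s)\{1+\xi_i(s)\}$, where $\xi_i(1)=0$ and $\operatorname{osc}(\xi_i)\le\delta$.

Start with $\xi_0=0$. By (A.1), the next vector is proportional to $b_i(s')U(s')$, where
$$
U(s')=\sum_sB_i(s',s)\{1+\xi_{i-1}(s)\}\Big\{1+\frac{Z_i(s,s')}{N_i(s,s')}\Big\}.
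$$
Thus $U(s')$ is within $2r/\kappa$ of $1+(B_i\xi_{i-1})(s')$. In particular $\|U(1)-1\|\le\delta+2r/\kappa<1$, so $U(1)$ is invertible. Set $1+\xi_i(s')=U(s')/U(1)$. By (A.2),
$$
\operatorname{osc}(\xi_i)\le\frac{(1-\kappa^2)\delta+4r/\kappa}{1-\delta-2r/\kappa}
=\frac{(1-\kappa^2/2)\,\delta}{1-\kappa^2/4-\kappa^4/16}\le\delta.
$$
The ratio in the lemma equals
$$
\frac{\sum_{s,s'}b_{k-1}(s)\{1+\xi_{k-1}(s)\}(N_k+Z_k)(s,s')}{1+\sum_sb_{k-1}(s)\xi_{k-1}(s)}.
$$
Its norm is at most $(1+\delta)(1+r/\kappa)/(1-\delta)\le2$. ∎

*Proof of Theorem 1.* Write $\varpi=b_0M_*$, where $M_*=\mathbf 1\varpi$. Because $\varphi_1\equiv1$, each of the $E=3K^2$ entries of $M_*$, $M_0(a)$ and $M_1(a)$ has the form $\langle\theta^j,\varphi(a)\rangle$ with $\|\theta^j\|\le2$. We identify a predictor with such a list $\theta=(\theta^j)_{j\le E}$.

*Weights.* Fix $\mu\in(\nu',\nu)$ and put $\lambda_k=\max\{k,k_0\}^\mu$. We have $\sum_k\lambda_k^{-1/\nu'}=O(k_0^{1-\mu/\nu'})$. Summing over dyadic blocks also gives $\sum_{k>k_0}\lambda_k^2\varphi_k(a)^2=O(k_0^{2\mu-2\nu})$, uniformly in $a$. Choose $k_0$ so that
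$$
E\sum_k\lambda_k^{-1/\nu'}\le\tfrac12,\qquad 64E\sup_a\sum_{k>k_0}\lambda_k^2\varphi_k(a)^2\le r^2/2. \tag{B.1}
$$
Let $\varsigma_k=2\zeta\sqrt E$ for $k\le k_0$ and $\varsigma_k=8\sqrt E$ for $k>k_0$. For a small enough constant $\zeta>0$,
$$
\sum_k\lambda_k^2\varsigma_k^2\varphi_k(a)^2\le r^2\quad\text{for all }a. \tag{B.2}
$$

*Localization.* The first $k_0$ coordinates of the $\theta^j$ range over a bounded finite-dimensional set. Hence there is a finite set $\Omega$ of predictors with the following property. For each $\theta$, some $\bar\theta\in\Omega$ satisfies $\sum_{k\le k_0}(\theta^j_k-\bar\theta^j_k)^2\le\zeta^2$ for every $j$. Put $\vartheta_{j,k}=(\theta_k^j-\bar\theta_k^j)/\varsigma_k$. Then
$$
\|\vartheta\|^2\le E\Big(\frac1{4E}+\frac{16}{64E}\Big)=\frac12.
$$

*Expansion.* Let $\mathcal I$ be the set of finite words over $[E]\times\mathbb N$, including the empty word. For a word $\iota$, let $\lambda_\iota$ and $\vartheta_\iota$ be the products of $\lambda_k$ and of $\vartheta_{j,k}$ over its letters $(j,k)$. Summing geometric series gives
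$$
\sum_\iota\lambda_\iota^{-1/\nu'}\le2,\qquad\sum_\iota\vartheta_\iota^2\le2. \tag{B.3}
$$
Define $\|v\|_\lambda^2=\sum_\iota\lambda_\iota^2v_\iota^2$.

Given a history $w$, apply Lemma 2 with $N_i$ the successive matrices of $\bar\theta$ in (3.1), starting with $M_*$. Let $Z_i$ be the matrix of $\theta$ minus that of $\bar\theta$. Each entry of $Z_i$ equals $\langle\vartheta,v\rangle$, where $v$ has coordinates $\varsigma_k\varphi_k(a)$ in one block $j$ and zeros elsewhere. For $M_*$, any offer $a$ can be used. By (B.2), $\|v\|_\lambda\le r$, so the entry lies in $[-r,r]$.

A monomial of degree $n$ in these entries is $\langle\vartheta^{\otimes n},v_1\otimes\cdots\otimes v_n\rangle$, and $\|v_1\otimes\cdots\otimes v_n\|_\lambda\le r^n$. Summing with the coefficients of Lemma 2 yields a vector $\Psi^{\bar\theta}(w)$, depending only on $\bar\theta$ and $w$, such that
$$
q(w)=\sum_\iota\vartheta_\iota\Psi^{\bar\theta}_\iota(w),\qquad\|\Psi^{\bar\theta}(w)\|_\lambda\le2.
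$$

*Counting coordinates.* Let $\Phi$ be the concatenation of $\sqrt2\,\Psi^{\bar\theta}$ over $\bar\theta\in\Omega$. Let $\Theta$ equal $(\vartheta_\iota/\sqrt2)_\iota$ in the block of the selected $\bar\theta$ and zero elsewhere. Then $q=\langle\Theta,\Phi\rangle$ and $\|\Theta\|\le1$.

Order the coordinates by increasing weight $\lambda_\iota$. By (B.3), the $n$th weight is at least $(n/(2|\Omega|))^{\nu'}$. Therefore $\sum_{k\ge n}\Phi_k(w)^2\le8|\Omega|(2|\Omega|/n)^{2\nu'}$ for every history. ∎

## Appendix C. Proofs for the regret analysis

### C.1 The benchmark

*Proof of Proposition 1.* During the discarded periods, the state evolves by the kernel $\mathbb E[M_0(X,p_0)+M_1(X,p_0)]$, whose entries are at least $2\kappa$. Given everything before these periods, the state at their end is within total variation $T^{-3}$ of $\varpi$. From an exact draw of $\varpi$, the purchase probability is (3.1), which is within $T^{-3}$ of $q(w_t)$ by Lemma 1. So the recorded data can be coupled with the window model except with probability $2T^{-2}$. The expected recorded revenues differ by at most one.

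Let $\bar{\mathcal V}_k=\max_s\mathcal V_k^*(s)$. This sequence is nondecreasing. It is subadditive, because revealing the state at an intermediate time can only help. After one period, every posterior has entries at least $\kappa$. Since $\bar{\mathcal V}_{m+1}\ge\bar{\mathcal V}_m$, there are a distribution $b$ with entries at least $\kappa$ and an $m$-period policy whose revenues $\alpha_s$ from the states $s$ satisfy
$$
\sum_sb(s)(\bar{\mathcal V}_m-\alpha_s)\le2. \tag{C.1}
$$
Every summand is nonnegative, so $\alpha_s\ge\bar{\mathcal V}_m-2/\kappa$ for all $s$.

Run this policy in the window model, posting the nearest grid price. Lemma 1 and coupling show that $J^*=\max_\pi J(\pi)$ is at least $\bar{\mathcal V}_m-2/\kappa-1$. Hence
$$
\bar{\mathcal V}_T\le(T/m+1)(J^*+2/\kappa+1).
$$
After the pilot, the learner completes at least $T/m-T_0/m-\ell T/m^2-1$ episodes. Each has conditional expected revenue $J^*$ minus its gap. Since $J^*\le m$, the claim follows. ∎

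The rest of this appendix takes place in the window model.

### C.2 The pilot and the planner

**Lemma 3.** *With probability at least $1-T^{-3}$, every pilot interval contains $q(w)$, and every episode policy visits at most $\ell_0+1$ unresolved windows in expectation.*

*Proof.* By Lemma 1, $q$ varies by at most $\eta$ within a type. Given the final types of all pilot episodes, their final outcomes are independent. By Hoeffding's inequality, the interval of a type fails with probability at most $2e^{-2L}$.

Call a sequence of $\ell_0+1$ covariate cells *common* if it has probability at least $1/(m\Xi)$. Each outcome has conditional probability at least $\kappa$. So a type with a common covariate sequence ends a pilot episode with probability at least $1/(m\Xi^2)$. By the Chernoff bound, it is resolved except with probability $e^{-L}$. Take a union bound over types.

The sequences that are not common have total probability at most $1/m$, whatever the policy. They account for at most one visit per episode in expectation. The first $\ell_0$ periods account for the rest. ∎

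A *memory* $u$ is a window without its current offer. Write $wy$ for the memory that follows window $w$ and outcome $y$. For a predictor $\hat q$ and a bonus $f:\mathcal W\to[0,1]$, define
$$
(\mathcal T_xh)(u)=\max_p\big\{f(w)+\hat q(w)[p+h(w1)]+[1-\hat q(w)]h(w0)\big\},\qquad w=(u,x,p),
$$
where $x$ is rounded and $p$ ranges over the grid. Put $\mathcal T=\mathbb E\,\mathcal T_X$. Every coordinate of $\mathcal T_xh-\mathcal T_xh'$ lies between $\min(h-h')$ and $\max(h-h')$.

**Lemma 4.** *There is $h^\circ$ with $\operatorname{sp}(h^\circ)\le H_0$ and $\operatorname{sp}(\mathcal Th^\circ-h^\circ)\le H_0/T$.*

*Proof.* Let $v=\mathcal T((1-1/T)v)$ be the optimal discounted value. Put $h^\circ=(1-1/T)v$, so that $\mathcal Th^\circ-h^\circ=v/T$. It suffices to show $\operatorname{sp}(v)\le H_0$.

Consider the hidden-state model that defines $\hat q$, with grid offers and rewards $pY+f(w)\in[0,2]$. Let $W(b,u)$ be its optimal discounted value from state distribution $b$ and memory $u$. Let $\bar W$ be the largest value from a known state and any memory.

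One period earns at most 2 and leaves a posterior with entries at least $\kappa$. As in (C.1), some policy and some initial memory therefore earn at least $\bar W-3/\kappa$ from every state. Using the same prices from another initial memory changes only the first $\ell$ bonuses. Thus
$$
\bar W-3/\kappa-\ell\le W(b,u)\le\bar W\quad\text{for all }b,u.
$$
Let $b(u)$ be the posterior of $\hat q$ after $u$. By Lemma 1 and coupling,
$$
|v(u)-W(b(u),u)|\le\sum_{t\ge1}(1-1/T)^{t-1}\,2tT^{-3}=2/T.
$$
The two displays give $\operatorname{sp}(v)\le H_0$. ∎

**Lemma 5 (Planning).** *Fix $\hat q$, $f$ and $\Delta\in[HL,2Hm]$. Let $k=\lceil HLm/\Delta\rceil$ and $F(\pi)=\mathbb E^\pi\sum_{t\le m}f(w_t)$. From $k^2L^5$ fresh covariates one can compute a policy $\hat\pi$ such that, with probability at least $1-T^{-3}$, every $\pi$ satisfies*
$$
J(\pi)+F(\pi)-\operatorname{err}(\pi)\le J(\hat\pi)+F(\hat\pi)+\operatorname{err}(\hat\pi)+\Delta.
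$$

*Proof.* Note that $k\le m\le T$. Start from $h_0=0$. Step $i=0,\dots,k-1$ uses $n_i=\lceil k^2L^4/(i+1)\rceil$ fresh covariates. Let $\tau_0$ be the sample mean of $\mathcal T_x0$. For $i\ge1$, let $\tau_i-\tau_{i-1}$ be the sample mean of $\mathcal T_xh_i-\mathcal T_xh_{i-1}$. Set $h_{i+1}=\frac{i+1}{i+2}\tau_i$. Since $1+\log k\le L/4$, at most $k^2L^5$ covariates are used.

Put $\epsilon_i=\tau_i-\mathcal Th_i$, and suppose $\operatorname{sp}(\epsilon_j)\le H_0/k$ for all $j<i$. For these $j$, Lemma 4 gives
$$
\operatorname{sp}(\tau_j-h^\circ)\le\operatorname{sp}(h_j-h^\circ)+2H_0/k,\qquad
\operatorname{sp}(h_{j+1}-h^\circ)\le\max\{\operatorname{sp}(\tau_j-h^\circ),H_0\}.
$$
Hence $\operatorname{sp}(\tau_j)\le4H_0$ for $j<i$. Let $d_j=\operatorname{sp}(h_j-h_{j-1})$. The identity
$$
h_{j+1}-h_j=\frac{j+1}{j+2}(\tau_j-\tau_{j-1})+\frac{\tau_{j-1}}{(j+1)(j+2)}
$$
yields $(j+2)d_{j+1}\le(j+1)d_j+4H_0/(j+1)$. Together with $2d_1\le4H_0$, this gives $d_j\le H_0L/(j+1)$ for $j\le i$.

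Stop the process after the first step with $\operatorname{sp}(\epsilon_i)>H_0/k$. Each coordinate of the stopped error is a martingale. Step $j$ contributes $n_j$ increments, each with range at most $H_0L/\{(j+1)n_j\}$. The squared ranges sum to at most $H_0^2/(4k^2L)$. By the Azuma–Hoeffding inequality, a given coordinate exceeds $H_0/(2k)$ in absolute value at a given step with probability at most $2e^{-2L}$. So the process is never stopped, except with probability $T^{-3}$.

On this event, $h=h_{k-1}$ has span at most $4H_0$. Also
$$
\mathcal Th-h=-\epsilon_{k-1}+\frac{\tau_{k-1}}{k+1}+(h_k-h_{k-1}),
$$
which has span at most $2H_0L/k\le\Delta/(2m)$.

Let $\hat\pi$ choose a maximizing price in $\mathcal T_xh$. Since $|p+h(w1)-h(w0)|\le H$, every policy satisfies
$$
\mathbb E^\pi[p_tY_t+f(w_t)+h(u_{t+1})]\le\mathbb E^\pi[(\mathcal Th)(u_t)+H|\hat q-q|(w_t)].
$$
For $\hat\pi$ the reverse inequality holds with the error term subtracted. Sum over $t$ and telescope. The two policies start from the same empty memory, so the remaining difference is at most $m\operatorname{sp}(\mathcal Th-h)+\operatorname{sp}(h)\le\Delta$. ∎

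### C.3 Replay intervals

We use Lemma 1 of Zhang, Ji and Zhou (2021), with their parameter $\epsilon=1/2$. Let $G_1,\dots,G_n$ be adapted positive semidefinite matrices of dimension $D$. Let $W_1\preceq\cdots\preceq W_n$ be predictable and positive definite, with $G_e\preceq W_e$. Write $\bar G_e$ for the conditional mean of $G_e$ given the past. Then, with probability at least $1-\delta$,
$$
\sum_eG_e\preceq\tfrac32\sum_e\bar G_e+26\log\{(n+1)D/\delta\}\,W_n. \tag{C.2}
$$

**Lemma 6.** *The probability that a given phase is completed and some replay interval misses $q(w)$ is at most $2T^{-3}$.*

*Proof.* We may assume $n\le T$, and we continue the process past the horizon if necessary. The choice of weights gives
$$
\operatorname{tr}(\Sigma_e^{-1}G_e)=\frac1\Lambda\sum_tf_e(w_t)\le\frac m\Lambda. \tag{C.3}
$$
Apply (C.2) with $W_e=(m/\Lambda)\Sigma_e$ and $\delta=T^{-3}$. Since $26Lm/\Lambda\le1/2$ and $\Sigma_n\preceq\Sigma$, we obtain $\Sigma\preceq3(I+\sum_e\bar G_e)$.

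Condition on a design stage that satisfies this inequality and ends within the horizon. Replay episodes are independent, and $\mathbb EG_i'=n^{-1}\sum_e\bar G_e$. Thus $\mathbb EA_i\succeq I/(3n)$. The bound (C.3) also applies to $G_i'$, so $0\preceq A_i\preceq(m/\Lambda+1/n)I\preceq I$. For a fixed target $w$, it follows that
$$
\|z_i\|^2\le\|z_{i-1}\|^2-z_{i-1}^\top A_iz_{i-1}.
$$
Taking expectations gives $\mathbb E\|z_{6nL}\|^2\le e^{-2L}\|z_0\|^2$. Summing instead, and using $\omega_e\le1$, gives the pathwise bound
$$
\sum_{i,t}c_{i,t}^2+\frac1n\sum_i\|\Sigma^{-1/2}z_{i-1}\|^2\le\|z_0\|^2. \tag{C.4}
$$

Now $q(w)=\langle\Sigma^{1/2}\Theta,z_0\rangle$ and $z_0=\sum_iA_iz_{i-1}+z_{6nL}$. Therefore
$$
q(w)-\tilde q(w)=\sum_{i,t}c_{i,t}\{q(w_{i,t})-Y_{i,t}\}+\frac1n\sum_i\langle\Theta,\Sigma^{-1/2}z_{i-1}\rangle+\langle\Sigma^{1/2}\Theta,z_{6nL}\rangle.
$$
We bound the three terms in absolute value.

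- The first has predictable coefficients. By (C.4) and Hoeffding's exponential supermartingale, it is at most $\sqrt L\|z_0\|$, except with probability $2e^{-2L}$.
- The second is at most $\sqrt{6L}\|z_0\|$, by (C.4) and the Cauchy–Schwarz inequality.
- For the third, $\|\Sigma^{1/2}\Theta\|^2\le T^2\le e^L$. By Markov's inequality, the term is at most $\|z_0\|$, except with probability $e^{-L}$.

The sum is at most $5\sqrt L\|z_0\|=5\sqrt L\|\Phi(w)\|_{\Sigma^{-1}}$. Take a union bound over $\mathcal W$. ∎

### C.4 One phase and the whole horizon

*Proof of Proposition 2.* By (C.3), each update of $\Sigma_e$ adds a positive semidefinite matrix $G$ with $\operatorname{tr}(\Sigma_e^{-1}G)\ge1$. It therefore at least doubles the determinant. By (3.2), the stage has at most $1+\gamma/\log2\le2\gamma$ planning calls. Each plan collects bonus at most $\Lambda+m$, so the total collected bonus is at most $4\Lambda\gamma$.

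Let $F_e(\pi)=\mathbb E^\pi\sum_tf_e(w_t)$. A variable $Z\in[0,1]$ satisfies $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Apply this to the episode bonuses divided by $m$, and use the maximal inequality for supermartingales. Except with probability $e^{-L}$, every prefix of the stage satisfies
$$
\sum_eF_e(\pi_e)\le8\Lambda\gamma+2mL\le n\Delta. \tag{C.5}
$$

Lemma 5 and (4.1) give, for every $e$ and $\pi$,
$$
F_e(\pi)+\tfrac12\operatorname{gap}(\pi_e)\le F_e(\pi_e)+\tfrac32\operatorname{gap}(\pi)+2\Delta. \tag{C.6}
$$

*Loss in the phase.* Take an optimal $\pi$ in (C.6) and sum. By (C.5), $\sum_e\operatorname{gap}(\pi_e)\le6n\Delta$, even if the horizon cuts the stage short. The replay policy consequently has gap at most $6\Delta$. Design and replay together cost $O(nL\Delta)=\widetilde O(m\gamma)$. Each planning call needs at most $1+4H^2L^7m/\Delta^2$ standby episodes, which cost $\widetilde O(m)$. The total is $\widetilde O(m\gamma)$.

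*The new predictor.* Let $f(w)=\min\{1,\Lambda\|\Phi(w)\|^2_{\Sigma^{-1}}\}$, with expected sum $F(\pi)$. Since $f\le f_e$, averaging (C.6) gives
$$
F(\pi)\le\tfrac32\operatorname{gap}(\pi)+3\Delta. \tag{C.7}
$$
By Lemmas 3 and 6, the true predictor lies in all intervals, so a new $\hat q$ exists. If $f(w)<1$, the replay interval gives $|\hat q-q|(w)\le10\sqrt{Lf(w)/\Lambda}$. If $f(w)=1$ and $w$ is resolved, the pilot interval gives $|\hat q-q|(w)\le4\eta f(w)$. Unresolved windows are counted by Lemma 3. The Cauchy–Schwarz inequality now yields
$$
\operatorname{err}(\pi)\le10H\sqrt{LmF(\pi)/\Lambda}+4\eta HF(\pi)+H(\ell_0+1)
=\sqrt{F(\pi)}+\frac{F(\pi)}{32}+H(\ell_0+1).
$$
Use $\sqrt F\le F/32+8$, then (C.7), and then $H(\ell_0+9)\le HL/16\le\Delta/16$. This gives
$$
\operatorname{err}(\pi)\le\tfrac3{32}\operatorname{gap}(\pi)+\Delta/4,
$$
which implies (4.1) with $\Delta/2$. ∎

*Proof of Theorem 2.* There are $O(T)$ failure events: one for the pilot, one per planning call, and those of Lemma 6 and (C.5) in each phase. Each has probability $O(T^{-3})$, so together they add $O(1)$ to the expected sum of gaps.

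Outside these events, Proposition 2 applies inductively. In the first phase, any standby policy has gap at most $m\le\Delta$. In later phases its gap is at most $6\cdot2\Delta$. The $O(\log T)$ phases therefore cost $\widetilde O(m\gamma)$.

The final planning call has $HL\le\Delta<2HL$ and costs $\widetilde O(m)$. By (C.6) with zero bonus, its policy has gap at most $4\Delta\le8HL$. Proposition 1 gives
$$
\operatorname{Reg}_T=\widetilde O(m\gamma+T/m)=\widetilde O\big(T^{(\nu'+1)/(2\nu'+1)}\big).
$$
Choose $\nu'$ close enough to $\nu$. ∎

## Appendix D. Proofs of the lower bounds

Regret is a maximum over initial states, so we may lower-bound it by its average under any initial distribution.

*Proof of Theorem 3.* Let the initial state and all transitions be uniform on two states. Choose a smooth function $v$ that vanishes on $[0.7,0.8]$, has $v''>0$ elsewhere, and satisfies $v'(0.6)=-1$ and $v'(0.9)=1$. For a small constant $c_0>0$, define
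$$
R_1(p)=\tfrac1{10}-c_0\{p+v(p)\},\qquad R_2(p)=\tfrac25+c_0\{p-v(p)\},\qquad D_s(p)=R_s(p)/p.
$$
The curves $R_1,R_2$ have quadratic peaks at $0.6$ and $0.9$. The derivatives $D_s'$ are negative and bounded away from zero, with $D_1\in(0.09,0.21)$ and $D_2\in(0.39,0.81)$. The average revenue $1/4-c_0v(p)$ is maximal throughout $[0.7,0.8]$.

Let $\nu=\beta-1/2$ in the Sobolev case and $\nu=\beta$ in the Hölder case, so $\nu\ge1$. Put $N=\lceil T^{1/(2\nu+1)}\rceil$ and $\delta=c'N^{-\nu}$. Split $[0.7,0.8]$ into $N$ equal intervals $I_j$. Model $j$ adds to both revenue curves a fixed nonnegative smooth bump, rescaled to have support in $I_j$ and height $\delta$.

The bump has $H^\beta$ norm $O(\delta N^{\beta-1/2})$, Hölder norm $O(\delta N^\beta)$, and derivative $O(c')$. For small $c'$, the demands stay decreasing and in a fixed ball of the relevant type. Each $R_s$ stays strictly monotone on $[0.7,0.8]$ and is unchanged elsewhere, so its quadratic peak persists.

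Since $\min D_2>\max D_1$, there is a smooth survival function $g$ on $[0,4]$ with $g(p)=D_2(p)$ and $g(3p)=D_1(p)$ for $p\in\mathcal P$. The valuations in the two states are thus multiples of one random variable. Standardizing it gives the form $\mu_s+\sigma_s\xi$.

Let $T_j$ count prices in $I_j$, and let index $0$ denote the unperturbed model. Some $j$ has $\mathbb E_0T_j\le T/N$. The relative entropy between the observations under models $0$ and $j$ is at most $C\delta^2T/N\le Cc'^2$. For small $c'$ and $N\ge4$, Pinsker's inequality gives $\mathbb E_jT_j\le T/2$. In model $j$, the learner earns at most $T/4+\delta T/2$ and the oracle earns at least $T/4+\delta T$. The regret is at least $\delta T/2\ge cT^{(\nu+1)/(2\nu+1)}$. ∎

*Proof of Theorem 4.* Take thresholds $0.09\le v_1<v_2\le0.1$ and $v_3=1$. Let $D_s(p)=0.99$ for $p\le v_s$ and $D_s(p)=0.01$ otherwise. After state $s$ and outcome $y$, the next state is 3 with probability $\rho(s,y)$. Otherwise it is 1 or 2 with equal probability. Set
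$$
\rho(3,y)=0.1,\qquad\rho(1,0)=\rho(2,1)=0.19,\qquad\rho(1,1)=\rho(2,0)=0.01.
$$
Assumption 1 holds with $\kappa=10^{-4}$. Start from $b=(0.45,0.45,0.1)$.

A price outside $(v_1,v_2]$ has the same demand in states 1 and 2. These states then remain equally likely after either outcome, so the next state again has conditional distribution $b$. A policy that never posts a price in $(v_1,v_2]$ therefore earns at most $0.108$ per period.

The oracle can alternate the prices $v_2$ and $1$. The first sells with probability $0.549$ and earns at least $0.0494$. It raises the probability of state 3 to $0.01+0.9\cdot0.1882=0.17938$. The second then earns at least $0.1857$ and restores the distribution $b$. So the oracle earns at least $0.1175(T-1)$.

Draw $(v_1,v_2]$ uniformly from a partition of $(0.09,0.1]$ into $T2^T$ equal intervals. A deterministic policy uses at most $2^T$ distinct prices over all outcome sequences. With probability at least $1-1/T$, none of them lies in the drawn interval. Its average revenue is therefore at most $0.108T+1$. Conditioning on the random seed extends this bound to randomized policies. Some interval thus gives regret at least $0.0095T-2\ge T/110-2$. ∎
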